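# Cubic sparsity regret for XNOR-nets++ with mini-batch normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

XNOR-nets++ multiply each binary convolution by a rank-one tensor of real scaling factors. The sparsity regret bound of Chee and Loustau charges a logarithmic amount for each non-zero factor. We determine the worst-case price of these factors when batch normalization uses the statistics of the current mini-batch. Fix the mini-batch size $m$ and the filter size $F$. Over long horizons, a layer with $a$ non-zero row factors and $b$ non-zero column factors, followed by normalization and a sign, costs

$$(1+o(1))\,(a+b)\,ab\,\log(mF+1)\qquad(a,b\to\infty)$$

in cross-entropy regret. The upper bound holds at every depth once the real weights at the two ends of the network are fixed. The matching lower bound holds for every learner, on binary images, with known supports and known binary weights. We prove it for one such layer with any $F$, and for subexponentially many layers with $F=1$. The main tool is a sharp mistake bound for factorized linear classifiers. For tensors of fixed order with growing sides and entries in a fixed grid, the Littlestone dimension of rank-$r$ classifiers is asymptotic, uniformly in $r$, to the dimension of the weight set times the number of input bits.

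## 1 Introduction

Binarized networks replace real convolutions by bitwise operations and recover part of the lost accuracy with real scaling factors [2]. In XNOR-nets++ [3] these factors are learned and form a rank-one tensor, with one number per row, column and channel. Chee and Loustau [1] study this architecture in the online setting, using the PAC-Bayesian inequality of [4] and the sparsity priors of [5] (see also [6]). Their Theorem 3.2 bounds the regret against a network $\mathbf w$ by $\mathrm{pen}_{\rm XNOR}(\mathbf w)/\lambda$ plus a residual of order $\sqrt T$, where

$$\mathrm{pen}_{\rm XNOR}(\mathbf w)=\sum_{v\in\{\mathbf w^{\rm real},\mathbf w^{\rm scale}\}}\|v\|_0\log\Big(1+\frac{\|v\|_1}{\tau\|v\|_0}\Big)+p_{\rm bin}\log2. \tag{1}$$

Here $\lambda,\tau$ are tuning parameters and $p_{\rm bin}$ counts the binary weights. This suggests that $s$ non-zero scaling factors cost about $s\log T$.

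We show that their worst-case cost is $(1/4+o(1))\,s^3\log(mF+1)$. The reason is an interaction between three features of [1]: sparsity, rank-one scaling and batch normalization. A pixel whose scale is zero carries the value zero. After centering and taking signs, it reports the sign of the mean of its channel, reversed. This mean is proportional to $\alpha^\top X\beta$, where $\alpha,\beta$ are the row and column factors and $X$ is an integer matrix controlled by the environment. A pruned pixel is therefore a rank-one linear classifier, and we need the optimal mistake bound of such classifiers, that is, their Littlestone dimension [7].

For unconstrained weights, Zuev [8] showed that there are $2^{(1+o(1))N^2}$ threshold functions of $N$ bits. The count was refined in [9] and recently in [10]. Baldi and Vershynin extended it to polynomial threshold functions [11] and, up to constant factors in the exponent, to feedforward networks [12]. Such counts bound the Littlestone dimension from above, but they give no matching lower bound. For low-rank matrix and tensor classifiers, Khavari and Rabusseau [13] bound the VC dimension, which is linear in $a+b$ at rank one. Daniely, Mehalel and Mossel [14] study online learning of sign networks under margin assumptions.

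The closest result is the $\Omega(N^2\log q)$ mistake bound of Maass and Turán [15] for halfspaces on an $N$-dimensional grid of side $q$. Freezing $\alpha$ as a geometric sequence and applying it to $\beta$ already gives a cubic order of magnitude for square rank-one classifiers. However, freezing a factor loses at least half of the leading term. To obtain the constant, one has to work on the curved set of all products $\alpha\beta^\top$. We do so for a general family of multilinear parametrizations, and show that each degree of freedom costs asymptotically as many mistakes as the input has bits. To our knowledge, this is the first asymptotically sharp mistake bound for low-rank classifiers.

The proof has two steps. First, for most weights, the inputs lying exponentially close to a shifted decision boundary look uniformly random on every bounded set of coordinates. Second, since bounded independence fools intersections of halfspaces [16, 17], an exchangeability argument finds among these inputs one that almost bisects any given large set of such weights.

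## 2 Context and notations

Logarithms are natural unless a base is shown. As in [3], $\operatorname{sign}(t)=1$ if $t>0$, and $\operatorname{sign}(t)=-1$ otherwise.

### 2.1 The architecture

We use the architecture of [1, Section 3.2]. An input is a mini-batch of $m\ge1$ images. A real convolution produces $z_1$. Then

$$z_l=\Big(w_l^{\rm bin}\oplus\operatorname{sign}\circ\operatorname{BNorm}(z_{l-1})\Big)\odot(\alpha_l\otimes\beta_l\otimes\gamma_l),\qquad l=2,\dots,L-1.$$

A real affine map of $z_{L-1}$ and a softmax give the prediction $g_{\mathbf w}(x)$ for each image. Here $\oplus$ is the unpadded convolution of $\pm1$ tensors, and each binary filter has at most $F$ entries. The product $\odot$ is entrywise. The non-negative vectors $\alpha_l,\beta_l,\gamma_l$ scale rows, columns and channels.

The operator BNorm has no parameters in [1] and is not spelled out there. We take the standard one [18], without a learned affine map. It subtracts from each channel its mean over all positions and all $m$ images, and divides by a positive number. Thus $\operatorname{sign}\circ\operatorname{BNorm}$ compares each entry with the mean of its channel.

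We call layers $2,\dots,L-2$ *inner*, and write $D=L-3$ for their number. Their scaled outputs go through a sign. The *outer weights* are those of layers $1$ and $L$, together with the scaling factors of layer $L-1$. For an inner layer, put

$$a_l=\|\alpha_l\|_0,\qquad b_l=\|\beta_l\|_0,\qquad s_l=a_l+b_l+\|\gamma_l\|_0.$$

Let $n_*$ bound the heights, widths and numbers of channels of all layers.

### 2.2 Mistake bounds

Consider a complete binary tree whose internal nodes carry inputs and whose two outgoing edges at each node carry the labels $\pm1$. A class $\mathcal H$ *shatters* the tree if every root-to-leaf path agrees with some function of $\mathcal H$. The largest depth of a shattered tree is $\operatorname{Ldim}\mathcal H$. It equals the optimal deterministic mistake bound, and it is at most $\log_2|\mathcal H|$ [7].

For $q\ge2$ we use the $q$-letter alphabet

$$A=\{-(q-1),-(q-3),\dots,q-1\}.$$

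When $q=mF+1$, this is the set of sums of $mF$ signs.

### 2.3 Supervised online learning

At round $t$ the learner sees a mini-batch $x_t$ and issues a prediction $p_t$, made of one probability vector per image. It then sees the labels $y_t$. Its loss $\ell(y_t,p_t)$ is the cross-entropy averaged over the $m$ images. The minimax regret of a set $\mathcal W$ of networks is

$$\operatorname{Reg}_T(\mathcal W)=\inf_{\rm learners}\ \sup_{(x_t,y_t)_{t\le T}}\Big\{\sum_{t=1}^T\mathbb E\,\ell(y_t,p_t)-\inf_{\mathbf w\in\mathcal W}\sum_{t=1}^T\ell(y_t,g_{\mathbf w}(x_t))\Big\}.$$

Learners may be randomized and need not predict with a network, so lower bounds apply in particular to the algorithm of [1]. For upper bounds we use the usual mixture forecaster (see [19]).

> **Algorithm 1.** Choose a finitely supported prior $\pi$ on networks. At round $t$:
>
> 1. Set $\pi_t(\mathbf w)\propto\pi(\mathbf w)\exp\big(-\sum_{t'<t}\ell(y_{t'},g_{\mathbf w}(x_{t'}))\big)$.
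> 2. Predict $p_t=\sum_{\mathbf w}\pi_t(\mathbf w)\,g_{\mathbf w}(x_t)$.

## 3 Sharp bounds for factorized weights

Section 3.1 treats linear classifiers with factorized weights. Section 3.2 derives the regret bounds.

### 3.1 Mistake bounds for classification

A polynomial is *multi-affine* if it has degree at most one in each variable. Call $\varphi=(\varphi_1,\dots,\varphi_N):\mathbb R^P\to\mathbb R^N$ *$k$-admissible* if:

- each $\varphi_i$ is multi-affine of total degree at most $k$, with integer coefficients whose absolute values sum to at most $N^k$;
- the polynomials $1,\varphi_1,\dots,\varphi_N$ are linearly independent.

The *dimension* of a polynomial map is the maximal rank of its Jacobian, which is also the dimension of its image. For an integer $J\ge1$, let $\mathcal H_J(\varphi)$ be the class of functions

$$(x,c)\longmapsto\operatorname{sign}\big(\langle\varphi(u),x\rangle+c-\theta\big),\qquad u\in[1,2]^P,\quad\theta\in(0,1].$$

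Here $x\in A^N$, and $c$ ranges over the multiples of $2^{-J}$ with $|c|<2^J$. The offset $c$ adds $2J+1$ bits to the input.

**Theorem 3.1.** *For all $q\ge2$, $k\ge1$ and $\xi\in(0,1)$, there are constants $C_0,d_0$ with the following property. If $\varphi$ is $k$-admissible of dimension $d\ge d_0$, and $J=\lceil C_0\log N\rceil$, then*

$$(1-\xi)\,dN\log_2q\le\operatorname{Ldim}\mathcal H_J(\varphi)\le\log_2|\mathcal H_J(\varphi)|\le(1+\xi)\,dN\log_2q.$$

*The lower bound also holds for every larger $J$.*

For low-rank weights, the offset and the threshold can be removed.

**Theorem 3.2.** *Fix $q\ge2$ and $k\ge2$. Let $Y$ be the set of real $n_1\times\dots\times n_k$ tensors that are sums of at most $r$ rank-one tensors. Put $N=n_1\cdots n_k$ and*

$$\mathcal H=\{X\in A^{n_1\times\dots\times n_k}\mapsto\operatorname{sign}\langle W,X\rangle:\ W\in Y\}.$$

*As $\min_\nu n_\nu\to\infty$, uniformly in $r\ge1$, both $\operatorname{Ldim}\mathcal H$ and $\log_2|\mathcal H|$ equal*

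$$(1+o(1))\,\dim(Y)\,N\log_2q.$$

*For $r=1$, this remains true if all factors are required to have positive entries.*

**Remark 1.** For $a\times b$ sign matrices and $r\le\min(a,b)$, the optimal mistake bound is therefore $(1+o(1))\,r(a+b-r)\,ab$. It is $(2+o(1))n^3$ for rank-one classifiers of $n\times n$ matrices. At full rank, the count agrees with Zuev's theorem.

### 3.2 Application to sparse XNOR-nets

From now on, $q=mF+1$ whenever networks are concerned. We first give a valid penalty.

**Theorem 3.3.** *Fix an architecture as in Section 2.1 and its outer weights. There is a prior for which Algorithm 1 satisfies, for every data sequence and every choice $\mathbf w$ of binary weights and inner scaling factors,*

$$\sum_{t=1}^T\ell(y_t,p_t)\le\sum_{t=1}^T\ell(y_t,g_{\mathbf w}(x_t))+\operatorname{pen}(\mathbf w),$$

*where, for an absolute constant $C_1$,*

$$\operatorname{pen}(\mathbf w)=\sum_{l=2}^{L-2}\Big[(a_l+b_l)\,a_lb_l\log q+C_1(s_l+1)\log(qn_*)\Big]+p_{\rm bin}\log2. \tag{2}$$

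Our main result is that the cubic term cannot be improved, even in its constant.

**Theorem 3.4.** *Fix integers $m,F\ge1$, a bound $R\ge1$ and $\xi\in(0,1)$. There is a constant $C$ with the following property. Let $a\ge b\ge C$, and suppose that either*

*(i) $D=1$, or*

*(ii) $F=1$ and $1\le D\le e^{a/C}$.*

*Put $\Lambda=D(a+b)ab\log q$. There is a set $\mathcal W$ of two-class networks as in Section 2.1, with $D$ inner layers, such that on images with $\pm1$ entries*

$$\operatorname{Reg}_T(\mathcal W)\ge\tfrac12\min(T,\Lambda)\quad\text{for all }T, \tag{3}$$

$$(1-\xi)\Lambda\le\operatorname{Reg}_T(\mathcal W)\le(1+\xi)\Lambda\quad\text{for all }T\ge C\Lambda. \tag{4}$$

*These networks differ only in their inner row and column factors, which have fixed supports of sizes $a$ and $b$. They have $D+F$ binary weights and $F+2$ non-zero weights in the two real layers. All weights and factors are bounded by $R$. The images have size $(a+1)\times b$ and $F$ channels in case (i). They have one channel and sides at most $a^C$ in case (ii).*

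**Remark 2.** If $\sum_l(a_l+b_l)=s$, the cubic terms in (2) sum to at most $\frac14s^3\log q$. Case (i) with $a=b$ attains this value asymptotically.

**Remark 3.** Take $m=F=D=1$ and $a=b=n$, at the horizon $T=\lfloor\Lambda\rfloor\asymp n^3$. For $\lambda\ge T^{-1/2}$ and $\tau\ge T^{-O(1)}$, the penalty (1) gives

$$\mathrm{pen}_{\rm XNOR}/\lambda=O(n^{5/2}\log n)=o(T),$$

whereas the regret is at least $T/2$. The residual in [1] may depend on the size of the network. Our bound shows that its coefficient of $\sqrt T$ must be $\Omega(n^{3/2})$, and that the residual is the leading term at this horizon. Since the VC dimension of rank-one classifiers is $O(n)$ [13], the cubic cost is specific to the online setting.

**Remark 4.** Binary images rule out a simpler, classical obstruction. With real pixels, apply the first-layer filter $(1,\theta)$ to a two-channel image with pixels $(x,-1)$ and $(-x,1)$. After normalization this computes $\operatorname{sign}(x-\theta)$. Thresholds have infinite Littlestone dimension, so Lemma 4.8 below gives regret at least $T/2$ for all $T$. Hence any sublinear bound, including Theorem 3.2 of [1], needs a restriction on the inputs or on the first layer.

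**Remark 5.** Our lower bounds use the mean of the current mini-batch, and say nothing about frozen normalization statistics. We do not prove that (2) is sharp when both $D>1$ and $F>1$. Algorithm 1 is not claimed to be efficient.

## 4 Proofs

### 4.1 Proof of mistake bounds

We use two published theorems. A distribution on $A^N$ is *$\Delta$-wise uniform* if any $\Delta$ of its coordinates are independent and uniform.

**Theorem 4.1** ([17, Theorem 1.5], extending [16]). *For all $q,K$ and $\eta>0$ there is $\Delta$, independent of $N$, with the following property. The probability of any intersection of $2K$ halfspaces under any $\Delta$-wise uniform distribution on $A^N$ is within $\eta$ of its uniform probability.*

**Theorem 4.2** ([20]). *Let $Z\subset\mathbb R^N$ be a real algebraic set of dimension at most $d$, defined by polynomials of degree at most $j$. The number of sign patterns in $\{-,0,+\}^S$ taken on $Z$ by $S\ge1$ polynomials of degree at most $j$ is at most*

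$$\sum_{i\le d}\binom Si4^i\,j(2j-1)^{N-1}\le(5S)^d(2j)^N.$$

We also use the Littlewood–Offord inequality of Erdős [21]. If $|v_1|,\dots,|v_M|>\varepsilon$, then a random signed sum $\sum\pm v_i$ falls in a given closed interval of length $2\varepsilon$ with probability at most $M^{-1/2}$.

#### 4.1.1 Proof of Theorem 3.1

We fix the constants first. Choose $K$ so large that, for $y\in[0,1]$,

$$4y(1-y)\ge(8K+4)^{-1/K}\quad\Longrightarrow\quad\min(y,1-y)\ge2^{-1-\xi/2}. \tag{5}$$

Put

$$\kappa=\frac{K!^2}{(2K+1)!}\ge\frac{4^{-K}}{2K+1},\qquad\eta=\frac\kappa{12},\qquad M=16K^2(2K+1)^2.$$

Take $\Delta$ from Theorem 4.1, and set

$$Q=(qN)^\Delta,\qquad B=(2N)^k,\qquad\delta=2^{-J},\qquad\varepsilon=\tfrac12q^{-N}.$$

Note that $|\varphi_i|\le B$ on $[1,2]^P$. Choose $C_0$ so that, for all $N\ge2$,

$$32\,qBQ^3\delta\le\eta^2\qquad\text{and}\qquad qNB+2<2^J. \tag{6}$$

Finally take $d_0$ large. Since $N\ge d\ge d_0$, we may assume that $d>\max(M,\Delta)$ and $4\varepsilon\le\delta$.

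Let $\omega=(u,\theta)$ be uniform on $[1,2]^P\times(0,1]$, with law $\mathbb P$. Write

$$f_\omega(x)=\langle\varphi(u),x\rangle-\theta,\qquad\mathcal S(\omega)=\{x\in A^N:\operatorname{dist}(f_\omega(x),\delta\mathbb Z)\le\varepsilon\}.$$

By (6), every $x\in\mathcal S(\omega)$ has an allowed offset $c$ with $|f_\omega(x)+c|\le\varepsilon$.

**Lemma 4.3.** *Let $g\ne0$ be an integer polynomial of degree at most $j$, and let $0<t<1$. Then*

$$\mathbb P(|g(u)|<t^j)\le2jt.$$

*If $g$ is multi-affine, then also $\mathbb E|g(u)|^{-t}\le(2/(1-t))^j$.*

*Proof.* We use induction on $j$. Both claims hold for non-zero integer constants. Otherwise $g$ has degree $j_1\ge1$ in some variable, say $u_1$. Its leading coefficient $g_1$ is a non-zero integer polynomial of degree at most $j-j_1$ in the other variables. Fix these variables with $g_1\ne0$, and factor $g=g_1\prod_{i\le j_1}(u_1-\zeta_i)$ over $\mathbb C$.

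If $|g|<t^j$, then either $|g_1|<t^{j-j_1}$ or some $|u_1-\zeta_i|<t$. These events have probabilities at most $2(j-j_1)t$ and $2j_1t$.

In the multi-affine case $j_1=1$, and the second claim follows from $\int_1^2|u_1-\zeta_1|^{-t}\,du_1\le2/(1-t)$. □

The next lemma is a second moment estimate of the kind used for random subset sums [22]. Its last step is the standard correction of an almost $\Delta$-wise uniform distribution (compare [23]).

**Lemma 4.4.** *With probability at least $3/4$, the set $\mathcal S(\omega)$ is non-empty and every intersection $E\subset A^N$ of $2K$ halfspaces satisfies*

$$\frac{|E\cap\mathcal S(\omega)|}{|\mathcal S(\omega)|}\ge\frac{|E|}{q^N}-3\eta. \tag{7}$$

*Proof.* Let $I_x$ be the indicator of $x\in\mathcal S(\omega)$. Since $\theta$ is uniform modulo $\delta$, we have $\mathbb EI_x=p:=2\varepsilon/\delta$. Note that $q^Np=1/\delta$.

*Covariances.* Let $x\ne x'$ and $g(u)=\langle\varphi(u),x-x'\rangle$. Integrating over $\theta$ gives

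$$\mathbb E[I_xI_{x'}\mid u]=\Gamma(g(u)),\qquad\Gamma(y)=\delta^{-1}\big(2\varepsilon-\operatorname{dist}(y,\delta\mathbb Z)\big)_+.$$

The function $\Gamma$ is $\delta$-periodic, takes values in $[0,p]$, and has mean $p^2$. Over any interval, the integral of $\Gamma-p^2$ is therefore at most $\delta p^2=2\varepsilon p$ in absolute value.

By admissibility, $g$ is a non-constant multi-affine integer polynomial. After renaming variables, $g=u_1g_1+g_0$, where $g_0,g_1$ do not involve $u_1$ and $g_1\ne0$. As $u_1$ varies, $g$ is uniform on an interval of length $|g_1|$. Lemma 4.3 with $t=1-1/N$ gives

$$|\operatorname{Cov}(I_x,I_{x'})|\le p\,\mathbb E\min\Big(1,\frac{2\varepsilon}{|g_1|}\Big)\le p\,(2\varepsilon)^{1-1/N}(2N)^k=p^2\delta qB.$$

*Fourier coefficients.* Identify $A$ with $\mathbb Z/q\mathbb Z$. At most $Q$ characters $\chi$ of $A^N$ depend on at most $\Delta$ coordinates. For each of them, put $Z_\chi=\sum_x\chi(x)(I_x-p)$. Then

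$$\mathbb E|Z_\chi|^2\le q^Np+q^{2N}p^2\delta qB\le2qB/\delta.$$

By Markov's inequality and (6), all these characters satisfy $|Z_\chi|\le\eta/(2Q\delta)$, except on an event of probability at most $8qBQ^3\delta/\eta^2\le1/4$.

Fix $\omega$ outside that event. The trivial character gives $|\mathcal S(\omega)|\ge1/(2\delta)$. Each of the other characters sums to $Z_\chi$ on $\mathcal S(\omega)$, so its average there has modulus at most $\eta/Q$.

*Correction.* Let $\psi$ be the density of the uniform law on $\mathcal S(\omega)$ with respect to the uniform law on $A^N$. Let $\psi_0$ be the part of its Fourier expansion on the non-trivial characters above. This function is real and $|\psi_0|\le\eta$. Hence

$$\psi'=\frac{\psi-\psi_0+\eta}{1+\eta}$$

is a probability density. It is $\Delta$-wise uniform, and $\psi'\le\psi+2\eta$. Theorem 4.1 applied to $\psi'$ gives (7). □

Choose a $d\times d$ minor $\operatorname{Jac}(u)$ of the Jacobian that is not identically zero, and let $I$ be the corresponding set of $d$ coordinates of $\varphi$. This minor is an integer polynomial of degree at most $kd$. By Lemma 4.3,

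$$|\operatorname{Jac}(u)|\ge(8kd)^{-kd} \tag{8}$$

with probability at least $3/4$. Let $G$ be the set of $\omega$ satisfying both (8) and the conclusion of Lemma 4.4. Then $\mathbb P(G)\ge1/2$.

Call $\omega$ and $\omega'$ *close* if $|\varphi_i(u)-\varphi_i(u')|>\varepsilon$ for at most $M$ indices $i\in I$.

**Lemma 4.5.** *For every $\omega$, the set of $\omega'\in G$ close to $\omega$ has probability at most*

$$\sigma:=(8kd)^{kd}(2k)^d(2B)^Mq^{-N(d-M)}.$$

*Proof.* For such $\omega'$, the vector $(\varphi_i(u'))_{i\in I}$ lies in a union of at most $2^d$ boxes, each of volume $(2\varepsilon)^{d-M}(2B)^M$. Fix $\theta'$ and the $P-d$ variables that do not index columns of the minor. By Bézout's theorem, the resulting map $\mathbb R^d\to\mathbb R^d$ has at most $k^d$ non-singular preimages of each point. By the area formula and (8), the set in question has measure at most $(8kd)^{kd}k^d$ times the total volume of the boxes. Integrate over the fixed variables. □

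We can now bisect every large subset of $G$.

**Lemma 4.6.** *Let $V\subset G$ be measurable with $\mathbb P(V)\ge\sigma\sqrt M$. There is an input $(x,c)$ for which $\operatorname{sign}(f_\omega(x)+c)$ splits $V$ into two parts, each of probability at least $2^{-1-\xi/2}\,\mathbb P(V)$.*

*Proof.* Draw $\omega_0,\dots,\omega_{2K}$ independently from $\mathbb P(\cdot\mid V)$, and write $f_j=f_{\omega_j}$. First let $x$ be independent of them and uniform on $A^N$. Say that $i\ne j$ are *tied* if $|f_i(x)-f_j(x)|\le\varepsilon$.

By Lemma 4.5, $\omega_i$ and $\omega_j$ are close with probability at most $M^{-1/2}$. If they are not close, the affine form $f_i-f_j$ has at least $M$ linear coefficients of modulus greater than $\varepsilon$. Generate each coordinate of $x$ by choosing a uniform pair of distinct letters, and then one of the two by a fair coin. Distinct letters differ by at least $2$. Conditionally on the pairs, Erdős's inequality therefore bounds the probability of a tie by $M^{-1/2}$. Altogether, some tie occurs with probability at most

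$$K(2K+1)\cdot2M^{-1/2}=\tfrac12.$$

Let $E$ be the event that

$$f_j(x)>f_0(x)+\varepsilon\quad(1\le j\le K),\qquad f_j(x)<f_0(x)-\varepsilon\quad(K<j\le2K).$$

The values $f_j(x)$ are exchangeable, and the absence of ties is a symmetric event. On that event their order is uniform. Hence $E$ has probability at least $\kappa/2$.

Now draw $x$ uniformly from $\mathcal S(\omega_0)$ instead. Given all the $\omega_j$, the event $E$ is an intersection of $2K$ halfspaces in $x$. Since $\omega_0\in G$, inequality (7) shows that $E$ still has probability at least $\kappa/2-3\eta=\kappa/4$.

Let $c$ be the offset with $|f_0(x)+c|\le\varepsilon$, and put

$$y=\mathbb P\big(f_\omega(x)+c>0\mid\omega\in V\big).$$

Both $c$ and $y$ are functions of $(\omega_0,x)$. On $E$, the parameters $\omega_1,\dots,\omega_K$ label $(x,c)$ positively, and $\omega_{K+1},\dots,\omega_{2K}$ label it negatively. These $2K$ parameters are independent of $(\omega_0,x)$. Therefore

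$$\mathbb E\big[y^K(1-y)^K\big]\ge\frac\kappa4\ge\frac{4^{-K}}{8K+4}.$$

Some $(x,c)$ thus satisfies the hypothesis of (5), which proves the lemma. □

Apply Lemma 4.6 to $G$, then to both parts, and so on. Every set at depth $j$ has probability at least $2^{-1-j(1+\xi/2)}$. We can continue as long as this is at least $\sigma\sqrt M$. All leaves are non-empty, so the resulting tree is shattered, and

$$\operatorname{Ldim}\mathcal H_J(\varphi)\ge\frac{\log_2\big(1/(\sigma\sqrt M)\big)-1}{1+\xi/2}=\frac{(d-M)N\log_2q-O(d\log N)}{1+\xi/2}.$$

For large $d_0$ this is at least $(1-\xi)dN\log_2q$. Increasing $J$ only adds inputs, so the lower bound is proved.

The upper bound needs a count in terms of $d$, since $P$ may be much larger.

**Lemma 4.7.** *Let $\varphi:\mathbb R^P\to\mathbb R^N$ be a polynomial map of degree at most $k$ and dimension $d\ge1$, and let $\xi\in(0,1)$. Any $S\ge1$ affine forms take at most $(5S)^{(1+\xi)d}(C_2d)^N$ sign patterns on the image of $\varphi$, where $C_2$ depends only on $k$ and $\xi$.*

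*Proof.* Fix all but $d$ variables so that the restricted map $\tilde\varphi$ still has dimension $d$. The Zariski closure of the image of $\varphi$ is irreducible of dimension $d$, so it equals that of the image of $\tilde\varphi$.

Let $d'=\lceil(1+\xi)d\rceil\le2d$, and choose an integer $\lambda>(9k)^{1/\xi}$. Fix any $d'$ coordinates of $\mathbb R^N$. The polynomials of degree at most $\lambda d'$ in these coordinates form a space of dimension at least $\lambda^{d'}$. Composition with $\tilde\varphi$ maps it linearly into a space of dimension at most

$$\binom{2k\lambda d+d}{d}\le(9k\lambda)^d<\lambda^{d'}.$$

Hence some non-zero polynomial of degree at most $\lambda d'$ in these coordinates vanishes on the image of $\varphi$.

Choose one such polynomial for each set of $d'$ coordinates, and let $Z$ be their common zero set. If $d'>N$, take $Z=\mathbb R^N$. No projection of $Z$ onto $d'$ coordinates has an interior point, so $\dim Z\le d'-1\le(1+\xi)d$. Theorem 4.2 gives the claim with $C_2=4\lambda$. □

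Apply Lemma 4.7, with $\xi/2$ in place of $\xi$, to the map $(u,\theta)\mapsto(\varphi(u),\theta)$. There are at most $q^N2^{2J+1}$ inputs, so

$$\log_2|\mathcal H_J(\varphi)|\le(1+\xi/2)(d+1)\big(N\log_2q+O(\log N)\big)+O(N\log d).$$

For large $d_0$ this is at most $(1+\xi)dN\log_2q$. This proves Theorem 3.1. □

#### 4.1.2 Proof of Theorem 3.2

Every tensor has rank at most $N$, so we may assume $r\le N$. Assume also that $n_1$ is the largest side. Put $d=\dim Y\ge n_1$. Lemma 4.7, applied to the map from the factors to the tensor, gives the upper bound.

For the lower bound, fix $\xi$ and take $J=\lceil C_0\log N\rceil$. We single out a *core* of format

$$n_1'=n_1-2(2J+1),\qquad n_\nu'=n_\nu-2\quad(\nu\ge2).$$

Its size $N'$ satisfies $N'/N\to1$, because $J=O(\log n_1)$. Let $\varphi$ send $r$ families of factors of this format to the sum of their tensor products. Distinct coordinates of $\varphi$ involve disjoint sets of non-constant monomials. Each coordinate has $r\le(N')^k$ monomials. Thus $\varphi$ is $k$-admissible.

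*The core keeps almost all of the dimension.* Choose $d$ entries of the full tensor that are algebraically independent as polynomials in the factors. Independence is preserved by permuting the indices in each mode. Under uniform permutations, on average $dN'/N$ of the chosen entries fall in the core. Hence $\varphi$ has dimension at least $dN'/N$.

*The remaining entries supply the offset.* Let $\rho_1,\rho_2,\dots$ be finitely many positive numbers. Extend the factors of the first summand of $\varphi(u)$ as follows.

- In mode 1, append a pair of twin coordinates $(\rho_j/2,\rho_j/2)$ for each $j$.
- In every other mode, append one pair of twin coordinates $(1,1)$.

Extend the factors of the other summands by zeros, and call the resulting tensor $W$. Group its entries into *cells* by identifying twin indices. The tensor $W$ is constant on each cell, and each cell outside the core has even size.

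Two letters of $A$ can have sum $-2$, $0$ or $2$. Let $x\in A^{N'}$ and $t_j\in\{-1,0,1\}$. Fill the core of $X$ with $x$. Give the sum $2t_j$ to the cell formed by the $j$-th pair of mode 1 and the twin pairs of all other modes. Give the sum $0$ to all remaining cells. Then $X$ depends only on $x$ and the $t_j$, and

$$\langle W,X\rangle=\langle\varphi(u),x\rangle+\sum_jt_j\rho_j. \tag{9}$$

Take for the $\rho_j$ the $2J$ numbers $2^{-J},\dots,2^{J-1}$, together with $\theta$. Every allowed offset $c$ is, up to sign, a sum of distinct such powers. Giving $\theta$ the coefficient $-1$ turns (9) into $\langle\varphi(u),x\rangle+c-\theta$. Hence

$$\operatorname{Ldim}\mathcal H\ge\operatorname{Ldim}\mathcal H_J(\varphi)\ge(1-\xi)(N'/N)^2\,dN\log_2q.$$

Since $\xi$ is arbitrary and no constant depends on $r$, the lower bound follows. For $r=1$, all the factors used are positive. □

### 4.2 Proof of regret bounds

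#### 4.2.1 Proof of Theorem 3.3

Consider an inner layer with $h\times h'$ positions. Fix the supports of $\alpha,\beta,\gamma$, the first two having sizes $a$ and $b$.

A channel with zero factor is sent to $-1$ by $\operatorname{sign}\circ\operatorname{BNorm}$. In any other channel, the channel factor does not affect signs. Let $X$ be the output of the binary convolution in that channel, summed over the $m$ images. If the convolution has value $v$ at position $(i,j)$ of some image, the sign passed to the next layer is

$$\operatorname{sign}\big(mhh'\,v\,\alpha_i\beta_j-\alpha^\top X\beta\big).$$

Here $v$ has at most $F+1\le q$ possible values. The restriction of $X$ to the support has at most $q^{ab}$ possible values. The first term vanishes outside the support. So the action of the scaling factors is determined by the signs of at most $S=(ab+1)q^{ab+1}$ quadratic polynomials in $a+b$ variables.

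By Theorem 4.2 there are at most $(20S)^{a+b}$ sign patterns. Keep one choice of factors for each pattern that occurs.

Define $\pi$ as follows. Independently in each inner layer, draw the three support sizes uniformly, then the supports uniformly, then a representative uniformly. Draw the binary weights uniformly. The negative log-probability of a layer's choice is at most

$$3\log(n_*+1)+s_l\log n_*+(a_l+b_l)\Big[a_lb_l\log q+\log\big(20q(a_lb_l+1)\big)\Big].$$

Thus every $\mathbf w$ computes the same function as some $\mathbf w'$ with $-\log\pi(\mathbf w')\le\operatorname{pen}(\mathbf w)$.

Finally, $e^{-\ell(y,p)}$ is a geometric mean of $m$ coordinates of $p$, so it is concave in $p$. Therefore

$$e^{-\ell(y_t,p_t)}\ge\sum_{\mathbf v}\pi_t(\mathbf v)\,e^{-\ell(y_t,g_{\mathbf v}(x_t))}.$$

The product of the right-hand sides over $t$ telescopes to $\sum_{\mathbf v}\pi(\mathbf v)\exp\big(-\sum_t\ell(y_t,g_{\mathbf v}(x_t))\big)$. Keeping only the term $\mathbf v=\mathbf w'$ proves the theorem. □

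#### 4.2.2 Proof of Theorem 3.4

We first convert mistake bounds into regret bounds. Repeating the nodes of a shattered tree is an idea of [24].

**Lemma 4.8.** *Suppose that, on some set of mini-batches $x$, each network $\mathbf w\in\mathcal W$ gives all $m$ images the same logits $(Rh_{\mathbf w}(x),-Rh_{\mathbf w}(x))$, with $h_{\mathbf w}(x)\in\{\pm1\}$. If the functions $h_{\mathbf w}$ shatter a tree of depth $n\ge1$, then*

$$\operatorname{Reg}_T(\mathcal W)\ge\min(T,n)\log\frac2{1+e^{-2R}}.$$

*For $T\ge n$, we also have*

$$\operatorname{Reg}_T(\mathcal W)\ge n\big(\log2-(\cosh R)^{-\lfloor T/n\rfloor}\big).$$

*Proof.* We always give the same label to all $m$ images. By convexity, we may replace the learner's prediction by its average over the images and over its internal randomness. It suffices to bound the expected regret on a random sequence.

Draw a uniform path in the tree, and let $\mathbf w$ agree with it. In any round not used below, we present a fixed input from the given set and draw its label from $g_{\mathbf w}$. Given $\mathbf w$ and the past, the expected excess loss in such a round is a Kullback–Leibler divergence, hence non-negative.

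For the first bound, present the first $\min(T,n)$ nodes of the path with their labels. In each of these rounds, the learner loses at least $\log2$ in expectation, while $\mathbf w$ loses $\log(1+e^{-2R})$.

For the second bound, present each node $j=\lfloor T/n\rfloor$ times, with independent labels drawn from $g_{\mathbf w}$. The block of $j$ labels has one of two product laws $P_+$ and $P_-$, according to the next edge of the path. This edge is uniform given the past. The expected excess loss on the block is therefore at least

$$\mathbb E_{P_+}\log\frac{2P_+}{P_++P_-}\ge\log2-\sum\sqrt{P_+P_-}=\log2-(\cosh R)^{-j},$$

where we used $\log(1+y)\le\sqrt y$. Sum over the $n$ blocks. □

In both constructions, the first layer is the identity. If every channel of a binary input contains both signs, its mean lies in $(-1,1)$, and $\operatorname{sign}\circ\operatorname{BNorm}$ returns the input.

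Layer $L-1$ has the single binary weight $+1$, and its scale is the indicator of one *output pixel*. The last layer multiplies this pixel by $(R,-R)$. Rescaling an inner vector $\alpha_l$ or $\beta_l$ by a positive constant changes no sign, so we may ignore the bound $R$ on these vectors.

**Case (i).** Use $(a+1)\times b$ images with $F$ channels, and put both signs in the last row of each channel. The inner layer has one $1\times1$ filter, whose $F$ entries equal $+1$. Its row factors are $(\alpha,0)$, its column factors are $\beta$, and its channel factor is $1$. Here $\alpha\in\mathbb R^a$ and $\beta\in\mathbb R^b$ are positive.

Summing the first $a$ rows over images and channels gives a matrix $X$, which can be any element of $A^{a\times b}$. Take $(a+1,1)$ as the output pixel. Its scaled value is zero, so in every image it becomes $\operatorname{sign}(-\alpha^\top X\beta)$. Since $A=-A$, Theorem 3.2 gives a shattered tree of depth $(1-o(1))(a+b)ab\log_2q$.

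**Case (ii).** Use $h\times h$ images with one channel, where $h>a$ is chosen below. All filters equal the scalar $+1$, and all channel factors equal $1$. All inner layers have the same $a\times b$ support. Pixels outside it do not affect the inner means, and we use two of them to put both signs in the input. The sum $X$ of the $m$ images on the support can be any element of $A^{a\times b}$.

The input will contain the address of one layer. That layer will write its answer on four flag pixels, and the other layers will leave the whole support unchanged.

*The weights.* Apply Theorem 3.1 with $k=2$ and a small accuracy $\xi'$. Put

$$J=\lceil C_0\log(ab)\rceil,\qquad U=2^{J+2},\qquad g=\lceil\log_2D\rceil+1.$$

The address $e_l\in\{0,1\}^{2g}$ of inner layer $l$ is the $g$-digit binary expansion of $l-2$, followed by its complement. All expansions have leading digit $0$. Hence

$$\langle e_l,e_l\rangle=g,\qquad1\le\langle e_l,e_{l'}\rangle\le g-1\quad(l\ne l').$$

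Take a core with $a'=a-4J-4g-2$ rows and $b'=b-4$ columns. Let $\varphi$ be its rank-one parametrization, which has dimension $a'+b'-1$. Each inner layer has its own parameter $(u_l,\theta_l)\in[1,2]^{a'+b'}\times(0,1]$.

Extend the factors $u_l$ by twin rows and columns as in (9). For the numbers $\rho_j$, use the powers $2^{-J},\dots,2^{J-1}$ and the $2g$ numbers $U(1+e_l(j))$. Then append two flag rows and two flag columns, all with factor $\tau_l>0$, where

$$m(h^2-4)\,\tau_l^2=\Theta_l:=Ug-\theta_l.$$

The support now has size exactly $a\times b$. Choose $h>a$ so large that $\tau_l<2^{-J-2}$ for all parameters. Since $g\le a$, we may take $h$ to be a power of $a$ whose exponent depends only on $m$ and $\xi'$. The four pixels lying in both a flag row and a flag column are the *flags*. One of them is the output pixel.

*The inputs.* To query layer $l^*$ at $(x,c)$, fill $X$ as follows.

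- Put $-x$ in the core.
- Use the powers of two to represent $-c$.
- Give the address cells the coefficients $t_j=2e_{l^*}(j)-1$.
- Set the flags to $+1$ in every image.
- Give every other cell the sum zero, treating the flag rows and the flag columns as twin pairs.

By (9), the sum of the non-flag entries of $X$, weighted by the scales of layer $l$, is

$$\Sigma_l=-\langle\varphi(u_l),x\rangle-c+U\big(2\langle e_l,e_{l^*}\rangle-g\big).$$

By (6), $|\langle\varphi(u_l),x\rangle+c|<U/2$. It follows that

$$|\Sigma_l|\le2\Theta_l\ \text{ for all }l,\qquad|\Sigma_l|<\Theta_l\ \text{ for }l\ne l^*. \tag{10}$$

*Propagation.* Suppose that, on entering layer $l$, the non-flag pixels of the support have their original values and all flags have a common value $v\in\{\pm1\}$. The mean of the scaled output is

$$\mu=\frac{\Sigma_l+4mv\tau_l^2}{mh^2},$$

so $|\mu|\le2\tau_l^2$ by (10). Every non-flag pixel of the support has scale at least $2^{-J-1}\tau_l>2\tau_l^2$, and therefore keeps its sign. Every flag becomes

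$$\operatorname{sign}(v\tau_l^2-\mu)=\operatorname{sign}(v\Theta_l-\Sigma_l).$$

For $l\ne l^*$, this equals $v$ by (10). By induction, the flags enter layer $l^*$ with value $+1$. They leave it with value

$$\operatorname{sign}(\Theta_{l^*}-\Sigma_{l^*})=\operatorname{sign}\big(\langle\varphi(u_{l^*}),x\rangle+c-\theta_{l^*}\big),$$

and keep this value until the output.

The networks thus contain $D$ copies of $\mathcal H_J(\varphi)$ with independent parameters. Concatenating the $D$ shattered trees gives depth at least

$$D(1-\xi')(a'+b'-1)\,a'b'\log_2q.$$

For fixed $\xi'$, the ratios $a'/a$ and $b'/b$ tend to $1$ as $C\to\infty$, because $a\ge b\ge C$ and $\log D\le a/C$.

**Conclusion.** In both cases, for $\xi'$ small and $C$ large, truncation gives a shattered tree of depth

$$n=\big\lceil(1-\xi/4)\Lambda/\log2\big\rceil,\qquad\Lambda\le n\le2\Lambda.$$

Since $\log\big(2/(1+e^{-2R})\big)>1/2$ for $R\ge1$, the first bound of Lemma 4.8 gives (3). If $T\ge C\Lambda$, then $\lfloor T/n\rfloor\ge C/2-1$, and the second bound gives the lower estimate in (4).

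Finally, the outer weights are the same throughout $\mathcal W$. Theorem 3.3 therefore gives

$$\operatorname{Reg}_T(\mathcal W)\le\Lambda+O(Da\log a),$$

with a constant depending only on $m$, $F$ and $\xi$. For large $C$ this is at most $(1+\xi)\Lambda$. □

## References

[1] A. Chee and S. Loustau. Sparsity regret bounds for XNOR-nets++. Preprint, 2021.

[2] M. Rastegari, V. Ordonez, J. Redmon and A. Farhadi. XNOR-Net: ImageNet classification using binary convolutional neural networks. *ECCV*, 2016.

[3] A. Bulat and G. Tzimiropoulos. XNOR-Net++: Improved binary neural networks. arXiv:1909.13863, 2019.

[4] J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, 37, 2009.

[5] A. Dalalyan and A. Tsybakov. Sparse regression learning by aggregation and Langevin Monte-Carlo. *Journal of Computer and System Sciences*, 78, 2012.

[6] S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *Journal of Machine Learning Research*, 14, 2013.

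[7] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[8] Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady*, 39, 1989.

[9] J. Kahn, J. Komlós and E. Szemerédi. On the probability that a random ±1-matrix is singular. *Journal of the AMS*, 8, 1995.

[10] X. Xie. Boolean threshold functions, neuron capacity, and memory retrieval. arXiv:2609.29756, 2026.

[11] P. Baldi and R. Vershynin. Polynomial threshold functions, hyperplane arrangements, and random tensors. arXiv:1803.10868, 2018.

[12] P. Baldi and R. Vershynin. The capacity of feedforward neural networks. arXiv:1901.00434, 2019.

[13] B. Khavari and G. Rabusseau. Lower and upper bounds on the pseudo-dimension of tensor network models. *NeurIPS*, 2021.

[14] A. Daniely, I. Mehalel and E. Mossel. Online learning of neural networks. arXiv:2505.09167, 2025.

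[15] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1, MIT Press, 1994.

[16] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39, 2010.

[17] P. Gopalan, R. O'Donnell, Y. Wu and D. Zuckerman. Fooling functions of halfspaces under product distributions. *CCC*, 2010. arXiv:1001.1593.

[18] S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

[19] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[20] S. Basu, R. Pollack and M.-F. Roy. On the Betti numbers of sign conditions. *Proceedings of the AMS*, 133, 2005.

[21] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, 1945.

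[22] N. Karmarkar, R. Karp, G. Lueker and A. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23, 1986.

[23] N. Alon, O. Goldreich and Y. Mansour. Almost k-wise independence versus k-wise independence. *Information Processing Letters*, 88, 2003.

[24] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
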